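# Last iterate of SGD for Least-Squares with several data sources: the price of switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data often come from several sources visited in a prescribed order. We ask what this does to the last iterate of stochastic gradient descent (SGD) with constant step-size $\gamma$ on noiseless least-squares. We take the most favourable case: the $J$ sources have the same optimum and the same covariance, and source $k$ satisfies the usual fourth moment condition with constant $R_k$. We prove two results. (i) *For every order of visit*, the worst-case risk after a large number $T$ of steps is of order $\Lambda/(\gamma T)$, where $\Lambda$ is a weighted count of the distinct subsequences of the schedule. (ii) *Uniformly over all orders*, the rate $O(1/T)$ holds if and only if $\gamma<2/(R_1+\dots+R_J)$, whereas the averaged iterate only needs $\gamma<2/\max_kR_k$. A factor $(\ln T)^{1+o(1)}$ is lost at the threshold, and a power of $T$ above it. With equal constants and the best step-size, the rate is $\min(J,\ln T)/T$. The logarithm in the bound of Varre, Pillaud-Vivien and Flammarion, whose proof covers this setting, is therefore necessary here.

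## 1 Introduction

When a linear model fits the data exactly, the noise of SGD vanishes at the optimum, and one may hope to dispense with both averaging and step-size decay. Varre, Pillaud-Vivien and Flammarion [1] confirmed this up to a logarithm. Under a fourth moment condition with constant $R$, the step-size $(4R\ln T)^{-1}$ gives the last iterate an expected risk of at most $3R\|\theta_*\|^2\ln(T)/T$. They asked whether the logarithm is needed. For i.i.d. samples it is not: Dereziński and Dong [4] obtained $O(1/T)$ with the step-size $1/R$.

The two proofs do not use the same hypotheses. The argument of [4] needs identically distributed samples. The argument of [1] only needs independent samples that share their covariance and a fourth moment bound. It therefore applies to a stream that switches between datasets with the same second moments, or between equivalent formulations of one linear system.

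How far can the bound of [1] be improved for such streams? One might expect switching to be harmless. It changes neither the objective nor the mean trajectory, and each source used alone gives $O(1/T)$. We show that it has a price, and we compute this price.

**Main contributions.**

- We determine the worst-case risk, up to a constant, for *every* switching pattern. For randomized Kaczmarz, $S$ switches multiply it by a factor of order $S+1$ with two sources, by a Fibonacci number with three sources in rotation, and by $2^S$ if every source is new.
- We locate the step-size at which the rate $O(1/T)$ breaks down, namely $2/\sum_kR_k$. Below it, the rate survives even if each source is chosen by looking at the current iterate. Above it, $O(\ln T)$ switches fixed in advance cause a polynomial slowdown.
- We show that the best constant step-size yields the rate $R\min(J,\ln T)/T$. This interpolates between [4] and [1], and shows that each is optimal at its end.

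The lower bounds use bounded features and exponentially decaying eigenvalues.

### 1.1 Related Work

**Identically distributed samples.** Berthier, Bach and Gaillard [2] bounded the smallest expected risk along the trajectory, and [1] treated the last iterate. The optimal rate $O(1/T)$ is due to [4]. Schliserman and Koren [5] extended it to all step-sizes below $2/R$ for bounded features. Both works delete samples from the stream and use the fact that the result is distributed as a shorter run, which fails under switching. For smooth convex losses, see [5, 6, 7].

**Changing distributions.** The closest work is [3]. It considers independent random contractions with a common mean and proves the rate $O(T^{-0.751})$ at the step-size $1/R$. It also shows that its majorizing recursion cannot give an exponent above $0.753$, a statement about the recursion rather than the algorithm. The number of distributions and their order play no role there. Bad task orders are known in continual linear regression [8], but those tasks have different Hessians, so the order already matters for the deterministic dynamics.

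**Borrowed tools.** We propagate quadratic forms backwards in time as in [3], and expand in the number of noise terms as in [9]. The Cauchy–Schwarz step in Lemma 1 is a square function argument of the kind used for semigroups [11]. Counting distinct subsequences by their last letter is classical [12].

## 2 Set-up: SGD on a Least-squares Problem with Several Sources

Let $\rho_1,\dots,\rho_J$ be distributions, called *sources*, on a separable Hilbert space $\mathcal H$. We write $\mathbb E_k$ for the expectation over $X\sim\rho_k$.

**Assumption 1 (Common covariance and fourth moments).** There are a bounded operator $H$ and constants $R_k>0$ such that, for every $k$,
$$\mathbb E_k[XX^\top]=H,\qquad \mathbb E_k\big[\|X\|^2XX^\top\big]\preccurlyeq R_kH .$$

The second condition holds in particular when $\|X\|^2\le R_k$ almost surely.

**Assumption 2 (Common noiseless optimum).** There is $\theta_*\in\mathcal H$ such that $Y=\langle\theta_*,X\rangle$ for every source.

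All sources thus define the same risk $\mathcal R(\theta)=\frac12\langle\theta-\theta_*,H(\theta-\theta_*)\rangle$. The case $J=1$ is the setting of [1, Theorem 1].

**SGD along a schedule.** A *schedule* is a deterministic sequence $k_0,\dots,k_{T-1}$ in $\{1,\dots,J\}$. We draw independent $x_t\sim\rho_{k_t}$ and set
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-\gamma(\langle\theta_t,x_t\rangle-y_t)x_t .$$
The step-size enters through the weights
$$q_k=\frac{\gamma R_k}{2},\qquad \bar q=\max_kq_k,\qquad \underline q=\min_kq_k,\qquad Q=\sum_kq_k .$$
We assume $\bar q<1$, except in Theorem 4. Without this condition SGD need not converge even on one source.

**Averaging ignores the schedule.** Let $\eta_t=\theta_t-\theta_*$. Assumption 1 gives $\mathbb E\|\eta_{t+1}\|^2\le\mathbb E\|\eta_t\|^2-4\gamma(1-\bar q)\mathbb E\mathcal R(\theta_t)$. Hence the average of $\theta_0,\dots,\theta_{T-1}$ has expected risk at most $\|\theta_*\|^2/(4(1-\bar q)\gamma T)$, for every $J$ and every schedule.

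**Patterns.** A *phase* is a maximal run of steps that use the same source. The *pattern* of a schedule is the word $\sigma=\sigma_0\sigma_1\cdots\sigma_S$ listing the sources of its phases, from the last phase to the first. Here $S$ is the number of switches. Define
$$\mathcal L(\sigma)=\{\sigma_0^{m_0}\cdots\sigma_S^{m_S}:m_0,\dots,m_S\ge0\},\qquad \Lambda_q(\sigma)=\sum_{w\in\mathcal L(\sigma)}\ \prod_i q_{w_i}.$$
The set $\mathcal L(\sigma)$ consists of the subsequences of the reversed schedule when all phases are arbitrarily long. Each word is counted **once**, however many representations it has, and the empty word has weight $1$.

To compute this sum, let $\Lambda_j=\Lambda_q(\sigma_0\cdots\sigma_j)$ and $\ell_k(j)=\max\{i\le j:\sigma_i=k\}$. The words of $\mathcal L(\sigma_0\cdots\sigma_j)$ that end in $k$ are exactly the words $wk$ with $w\in\mathcal L(\sigma_0\cdots\sigma_{\ell_k(j)})$. Therefore
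$$\Lambda_j=1+\sum_kq_k\Lambda_{\ell_k(j)}.\tag{1}$$
Terms for which $\ell_k(j)$ is undefined are always omitted. The term $k=\sigma_j$ involves $\Lambda_j$ itself, which is finite since $\Lambda_j\le(1-\bar q)^{-j-1}$.

## 3 Worst-case rates of the last iterate

Fix $\gamma$ and $R_1,\dots,R_J$. Let $W_T(\sigma)$ be the supremum of $\mathbb E\mathcal R(\theta_T)$ over all problems satisfying Assumptions 1 and 2 with $\|\theta_*\|\le1$, and all schedules of length $T$ with pattern $\sigma$. Let $W_T=\sup_\sigma W_T(\sigma)$.

**Overview of the results.** We first fix the pattern, then take the worst pattern, and finally tune the step-size. Table 1 collects the rates. All proofs are in the Appendix.

| Result | Pattern | Step-size | Order of the worst-case risk |
|---|---|---|---|
| Theorems 1, 2 | fixed $\sigma$ | $\gamma<2/\max_kR_k$ | $\Lambda_q(\sigma)/(\gamma T)$ |
| Theorem 3 (i) | any | $\gamma<2/\sum_kR_k$ | $1/((1-Q)\gamma T)$ |
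| Theorem 3 (ii) | any | $\gamma=2/\sum_kR_k$ | $(\ln T)^{1+o(1)}/T$ |
| Theorem 3 (iii) | any | $\gamma>2/\sum_kR_k$ | at least $T^{-1+\nu}$, with $\nu>0$ |
| Theorem 4 | any, all $R_k=R$ | best | $R\min(J,\ln T)/T$ |

*Table 1: Rates of the last iterate for large $T$.*

### 3.1 The price of a given pattern

**Theorem 1.** *Under Assumptions 1 and 2, every schedule of length $T\ge1$ with pattern $\sigma$ satisfies*
$$\mathbb E\mathcal R(\theta_T)\le\frac{\Lambda_q(\sigma)}{8(1-\bar q)^4}\,\frac{\|\theta_*\|^2}{\gamma(T+1)} .$$

The lengths of the phases do not appear in this bound. The next theorem shows that $\Lambda_q(\sigma)$ is the right quantity for every pattern.

**Theorem 2.** *Let $\sigma$ be a pattern with $S$ switches and let $\varepsilon\in(0,1/2]$. Set $\delta=(1-\bar q)\varepsilon^2$ and $q'_k=(1-\varepsilon)^3q_k$, and suppose that $\underline q\,T\ge\delta^{-(S+1)}$. Then there are finitely supported sources on $\mathbb R^{S+1}$ with a common covariance and $\|X\|^2\le R_k$ under $\rho_k$, a unit vector $\theta_*$, and a schedule with pattern $\sigma$, such that*
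$$\mathbb E\mathcal R(\theta_T)\ge\frac{(1-\varepsilon)\,\Lambda_{q'}(\sigma)}{4e\,\gamma(T+1)} .$$

Letting $T\to\infty$ and then $\varepsilon\to0$ gives
$$\frac{\Lambda_q(\sigma)}{4e}\le\liminf_{T\to\infty}\gamma TW_T(\sigma)\le\sup_{T>S}\gamma TW_T(\sigma)\le\frac{\Lambda_q(\sigma)}{8(1-\bar q)^4}.\tag{2}$$
The ratio between the two sides does not depend on $\sigma$ or on $J$. It is at most $8e$ when $\gamma\le1/\max_kR_k$, and it tends to $e/2$ as $\bar q\to0$. For a single source, Theorem 1 recovers the rate $O(1/T)$ of [4, 5].

### 3.2 A sharp threshold for the step-size

All words on $J$ letters together have weight $\sum_nQ^n$. The convergence of this series decides whether the rate $O(1/T)$ survives arbitrary switching.

**Theorem 3.** *Below, $c,C,\nu$ are positive constants that depend only on $q_1,\dots,q_J$.*

*(i) If $Q<1$, then*
$$\frac1{4e(1-Q)}\le\liminf_{T\to\infty}\gamma TW_T\le\sup_T\gamma TW_T\le\frac1{8(1-\bar q)^4(1-Q)} .$$

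*(ii) If $Q=1$, then for all large $T$,*
$$c\,\frac{\ln T}{\ln\ln T}\le\gamma TW_T\le C\ln T .$$

*(iii) If $Q>1$, then for all large $T$,*
$$c\,T^{\nu}\le\gamma TW_T\le C\,T^{\ln Q/\ln(Q/\bar q)} .$$

**The constants add up.** The averaged iterate is governed by $\max_kR_k$. So is the last iterate when the sources are picked in an i.i.d. manner, because their mixture is then a single source. Under a prescribed order, the last iterate is governed by $\sum_kR_k$. In particular, any fixed step-size, however small, loses a power of $T$ on some finite family of sources with $\|X\|\le1$.

**Below the threshold, feedback does not change the rate.**

**Proposition 1.** *Let Assumptions 1 and 2 hold with $Q<1$. Suppose that $k_t$ is chosen as a function of the past and that, given the past, $x_t\sim\rho_{k_t}$. Then*
$$\mathbb E\mathcal R(\theta_T)\le\frac{\|\theta_*\|^2}{8(1-\bar q)^3(1-Q)^2\,\gamma(T+1)} .$$

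**Above the threshold, one problem is slow infinitely often.**

**Proposition 2.** *Let $Q>1$. There are $\beta>0$, sources on $\ell^2$ with a common covariance $H$ and $\|X\|^2\le R_k$ under $\rho_k$, an optimum $\theta_*$, and one infinite schedule, such that*
$$\mathbb E\mathcal R(\theta_T)\ge T^{-1+\beta}\quad\text{for infinitely many }T.$$
*The schedule switches $O(\ln t)$ times before time $t$. The eigenvalues of $H$ decay geometrically, and $\|H^{-\beta/2}\theta_*\|<\infty$.*

The discussion in [1] associates a possible loss with eigenvalues decaying almost as slowly as $1/i$. Under switching, fast decay offers no protection. This example satisfies a source condition, and $\operatorname{tr}H^{1-\alpha}<\infty$ for every $\alpha<1$.

### 3.3 The best step-size and the logarithm

**Theorem 4.** *Let $R_1=\dots=R_J=R$. There are universal constants $c,C>0$ such that, for all $J\ge1$ and $T\ge64$,*
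$$c\,\frac{R\min(J,\ln T)}{T}\le\inf_{\gamma>0}W_T\le C\,\frac{R\min(J,\ln T)}{T}.$$
*The upper bound holds for $\gamma=1/(R\min(J,\ln T))$.*

Thus the factor $\ln T$ of [1, Theorem 1] can be replaced by the number of sources when this number is smaller. No choice of constant step-size does better.

## 4 Backward recursions and proof outline

**Reversing time.** Let $A=\gamma H$ and $B=2A-A^2$. For a bounded self-adjoint operator $N$, set
$$\mathcal K(N)=(I-A)N(I-A),\qquad \Psi_k(N)=\mathbb E_k\big[(\gamma XX^\top-A)N(\gamma XX^\top-A)\big].$$
These linear maps preserve the order $\preccurlyeq$, and their sum is $\mathbb E_k[(I-\gamma XX^\top)N(I-\gamma XX^\top)]$.

Assumption 1 gives $0\preccurlyeq\Psi_k(I)\preccurlyeq2q_kA-A^2$. Since $q_k<1$ and $B=I-\mathcal K(I)$, it follows that
$$A\preccurlyeq2\bar qI,\qquad 2(1-\bar q)A\preccurlyeq B,\qquad \Psi_k(I)\preccurlyeq q_kB,\qquad \sum_{t\ge0}\mathcal K^t(B)\preccurlyeq I .\tag{3}$$

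Write $\kappa(\tau)=k_{T-1-\tau}$ for the reversed schedule. For any $N_0\succcurlyeq0$, conditioning step by step gives
$$\mathbb E\langle\eta_T,N_0\eta_T\rangle=\langle\theta_*,N_T\theta_*\rangle,\qquad\text{where }N_{\tau+1}=\mathcal K(N_\tau)+\Psi_{\kappa(\tau)}(N_\tau).\tag{4}$$

**The accumulated noise.** For the upper bounds we take $N_0=B$ and define
$$\Gamma_\tau=B+\sum_{r<\tau}\Psi_{\kappa(r)}(N_r).$$
The first lemma says that this sum over time controls the last iterate without any logarithmic loss.

**Lemma 1.** *If $\Gamma_\tau\preccurlyeq LB$, then*
$$\text{(a)}\quad\sum_{r=0}^{\tau}N_r\preccurlyeq LI,\qquad\qquad\text{(b)}\quad(\tau+1)\|N_\tau\|\le\frac{L}{2(1-\bar q)^3}.$$

The recursion of [1, Lemma 2] bounds the noise of each step separately. Here we first add up the operators $N_r$ attached to one source and only then take a norm. This is why repeated subsequences are counted once.

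**Lemma 2.** *For a schedule of length $T$ with pattern $\sigma$,*
$$\text{(a)}\quad\Gamma_T\preccurlyeq\Lambda_q(\sigma)B,\qquad\qquad\text{(b)}\quad\Gamma_T\preccurlyeq\sum_{n\ge0}\min(Q^n,T\bar q^{\,n})\,B .$$

**The hard sources.** Fix a finite or infinite pattern $\sigma$, and let $\varepsilon,\delta,q'$ be as in Theorem 2. We use one basis vector $e_i$ for each position $i$ of $\sigma$. Choose $0<b_0\le\underline q/2$ and set
$$b_i=b_0\delta^i,\qquad\lambda_i=\frac{b_i}{2\gamma},\qquad H=\operatorname{diag}(\lambda_i).$$

Source $k$ cuts the positions into intervals, called *cells*. A new cell starts at position $0$ and at every $j$ with $\sigma_j=k$. For a cell $\mathcal C$, put $\lambda_{\mathcal C}=\sum_{i\in\mathcal C}\lambda_i$. The source picks $\mathcal C$ with probability $\lambda_{\mathcal C}/R_k$ and returns
$$X=\sqrt{R_k/\lambda_{\mathcal C}}\ \sum_{i\in\mathcal C}\xi_i\sqrt{\lambda_i}\,e_i,$$
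where the $\xi_i$ are independent uniform signs. With the remaining probability it returns $0$.

This defines a distribution, because $\delta\le1/4$ gives $\sum_i\lambda_i\le\min_kR_k/6$. It satisfies $\|X\|^2\le R_k$ and $\mathbb E_k[XX^\top]=H$. For two alternating sources, the cells are the even and odd matchings of a path.

**The hard schedule.** Set
$$\tau_0=0,\qquad\tau_j=\lfloor\varepsilon/b_j\rfloor\ \ (j\ge1),\qquad h_j=\big(1-(1-\delta)q_{\sigma_j}\big)b_j .$$
We use source $\sigma_j$ at the reversed times $\tau_j\le\tau<\tau_{j+1}$, so the phases shorten geometrically towards the horizon.

The noise of a source moves error to the first coordinate of each cell. During phase $j$, coordinate $j$ is one of these, and its relaxation time $1/b_j$ lies in the range of the remaining times. Error placed there at the right moment is costly and is not yet corrected at time $T$.

**Lemma 3.** *Run (4) on these sources with $N_0=2A$. Then $N_\tau=\operatorname{diag}(v_i(\tau))$ with $v_i(\tau)\ge0$, and the following hold.*

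*(a) We always have $v_j(\tau+1)\ge(1-b_j)v_j(\tau)$. If $\kappa(\tau)=\sigma_j$, then $v_j(\tau+1)\ge(1-h_j)v_j(\tau)$.*

*(b) If $\kappa(\tau)=\sigma_i$ for all $i<j$ and $\tau_i\le\tau<\tau_{i+1}$, then*
$$v_j(\tau_j)\ge(1-\varepsilon)\,h_j\,\Lambda_{q'}(\sigma_0\cdots\sigma_j).$$

The two bounds match because the proofs of Lemmas 2(a) and 3(b) both reduce to recursion (1).

## 5 Illustration: randomized Kaczmarz

Consider consistent systems $M_k\theta=M_k\theta_*$ with the same Gram matrix $M_k^\top M_k$, such as one system multiplied by different orthogonal matrices. Randomized Kaczmarz [10] samples a row with probability proportional to its squared norm and projects onto the corresponding equation. This is SGD on the normalized rows with $R_k=\gamma=1$, so $q_k=1/2$.

Our hard instances can be put in this form. Replace the outcome $X=0$ by an extra basis vector orthogonal to $\theta_*$, which changes neither the iterates nor their risk. Then take the vectors $\sqrt{\rho_k(\{x\})}\,x$ as the rows of $M_k$.

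Table 2 lists the exact values given by (1), where $F_1=F_2=1$ are the first Fibonacci numbers.

| Pattern | Recursion | $\Lambda_q(\sigma)$ | $S=0,1,\dots,6$ |
|---|---|---|---|
| Two sources alternating | $\Lambda_j=2+\Lambda_{j-1}$ | $2(S+1)$ | 2, 4, 6, 8, 10, 12, 14 |
| Three sources in rotation | $\Lambda_j=2+\Lambda_{j-1}+\Lambda_{j-2}$ | $2F_{S+3}-2$ | 2, 4, 8, 14, 24, 40, 66 |
| All sources distinct | $\Lambda_j=2+\sum_{i<j}\Lambda_i$ | $2^{S+1}$ | 2, 4, 8, 16, 32, 64, 128 |

*Table 2: The price of $S$ switches for randomized Kaczmarz.*

The three cases of Theorem 3 correspond to one, two and three systems. One system gives the rate $1/T$. Two systems give $(\ln T)^{1+o(1)}/T$, where the bound available from [3] was $O(T^{-0.751})$. Three systems lose a power of $T$.

## 6 Conclusion and Perspectives

In the noiseless model, the last iterate is sensitive to the order of the data even when the objective never changes. Its worst-case risk is a weighted count of subsequences, and its safe step-size is set by the sum of the fourth moment constants. Averaging removes both effects.

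Two quantities remain undetermined. At the threshold, our bounds in terms of $T$ differ by a factor $\ln\ln T$. Above it, we do not know the exact exponent. Both gaps concern how many effective switches fit into $T$ steps, since the price of each fixed pattern is known.

# Appendix

**Organization of the Appendix.** Appendix A proves the three lemmas of Section 4. Appendix B deduces the theorems and propositions from them.

## A Proofs of the recursions: Lemmas 1, 2 and 3

The features are almost surely orthogonal to $\ker H$, and the risk ignores this subspace. We may therefore assume that $H$ is injective. Since $0\preccurlyeq A\preccurlyeq2\bar qI$ with $\bar q<1$, we then have $(I-A)^tu\to0$ for every $u\in\mathcal H$.

### A.1 Proof of Lemma 1

Put $G_r=\Psi_{\kappa(r)}(N_r)\succcurlyeq0$. Unrolling (4) gives
$$N_t=\mathcal K^t(B)+\sum_{r<t}\mathcal K^{t-1-r}(G_r).\tag{5}$$

**Part (a).** Sum (5) over $t\le\tau$ and use (3):
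$$\sum_{t=0}^\tau N_t\preccurlyeq\sum_{m=0}^\tau\mathcal K^m(\Gamma_\tau)\preccurlyeq L\sum_{m=0}^\tau\mathcal K^m(B)\preccurlyeq LI .$$

**Part (b).** For $G\succcurlyeq0$ dominated by a multiple of $B$, define
$$\mathcal D(G)=\sum_{m\ge0}(m+1)(m+2)\,A\,\mathcal K^m(G)\,A .$$
This map is additive and preserves the order. The identity $\sum_m(m+1)(m+2)x^m=2(1-x)^{-3}$ and the spectral theorem give
$$\mathcal D(B)=2(2I-A)^{-2}\preccurlyeq\frac{I}{2(1-\bar q)^2}.\tag{6}$$
In particular, the series defining $\mathcal D(G)$ converges strongly.

By telescoping, $(I-A)^tu=\sum_{m\ge t}(I-A)^mAu$. Also $\sum_{m\ge t}\frac1{(m+1)(m+2)}=\frac1{t+1}$. The Cauchy–Schwarz inequality therefore yields
$$\|G^{1/2}(I-A)^tu\|^2\le\frac1{t+1}\sum_{m\ge t}(m+1)(m+2)\|G^{1/2}(I-A)^mAu\|^2 .$$
Hence
$$(t+1)\,\mathcal K^t(G)\preccurlyeq\mathcal D(G)\qquad\text{for every }t\ge0.\tag{7}$$

Let $U=\max_{t\le\tau}(t+1)\|N_t\|$, and let $p<1$ satisfy $\Psi_{\kappa(r)}(I)\preccurlyeq pB$ for all $r$. Then $(r+1)G_r\preccurlyeq pUB$ for $r<\tau$. For $t\le\tau$, multiply (5) by $t+1=(t-r)+(r+1)$:
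$$(t+1)N_t=\Big[(t+1)\mathcal K^t(B)+\sum_{r<t}(t-r)\mathcal K^{t-1-r}(G_r)\Big]+\sum_{r<t}\mathcal K^{t-1-r}\big((r+1)G_r\big).$$
By (7), the bracket is at most $\mathcal D(\Gamma_t)\preccurlyeq L\mathcal D(B)$. By (3), the last sum is at most $pUI$. Taking the maximum over $t$ and using (6), we obtain
$$U\le\frac{L}{2(1-\bar q)^2(1-p)}.\tag{8}$$
By (3) we may take $p=\bar q$, which proves (b). ∎

### A.2 Proof of Lemma 2

**Part (a).** Number the phases $0,\dots,S$ in reversed time, so that phase $j$ uses source $\sigma_j$. We prove the following claim by induction on $\tau$: *if all reversed times $r<\tau$ belong to phases $0,\dots,j$, then $\Gamma_\tau\preccurlyeq\Lambda_jB$.*

For $\tau=0$ this holds because $\Lambda_j\ge1$. Let $\tau\ge1$. For each source $k$ used before $\tau$, let $r_k$ be the largest $r<\tau$ with $\kappa(r)=k$. All times up to $r_k$ belong to phases $0,\dots,\ell_k(j)$, so the induction hypothesis gives $\Gamma_{r_k}\preccurlyeq\Lambda_{\ell_k(j)}B$. By Lemma 1(a),
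$$\sum_{r<\tau,\ \kappa(r)=k}N_r\preccurlyeq\sum_{r\le r_k}N_r\preccurlyeq\Lambda_{\ell_k(j)}I .$$
Group the terms of $\Gamma_\tau$ by source and apply (3) and (1):
$$\Gamma_\tau=B+\sum_k\Psi_k\Big(\sum_{r<\tau,\ \kappa(r)=k}N_r\Big)\preccurlyeq\Big(1+\sum_kq_k\Lambda_{\ell_k(j)}\Big)B=\Lambda_jB .$$
Taking $\tau=T$ and $j=S$ proves (a).

**Part (b).** We sort the terms of (5) by their number of noise factors. Set $N^{(0)}_t=\mathcal K^t(B)$ and $\Gamma^{(0)}=B$, and define
$$N_t^{(n+1)}=\sum_{r<t}\mathcal K^{t-1-r}\Psi_{\kappa(r)}(N_r^{(n)}),\qquad\Gamma^{(n+1)}=\sum_{r<T}\Psi_{\kappa(r)}(N_r^{(n)}).$$
Then $N_t=\sum_nN_t^{(n)}$ and $\Gamma_T=\sum_n\Gamma^{(n)}$, and both sums are finite. We bound $\Gamma^{(n)}$ in two ways.

First, (3) gives $N_t^{(n)}\preccurlyeq\bar q^{\,n}I$ by induction on $n$. Hence $\Gamma^{(n)}\preccurlyeq T\bar q^{\,n}B$.

Second, suppose that $\Gamma^{(n)}\preccurlyeq Q^nB$, which is true for $n=0$. Then $\sum_{r<T}N_r^{(n)}\preccurlyeq\sum_m\mathcal K^m(\Gamma^{(n)})\preccurlyeq Q^nI$. Grouping by source gives $\Gamma^{(n+1)}\preccurlyeq\sum_k\Psi_k(Q^nI)\preccurlyeq Q^{n+1}B$. Thus $\Gamma^{(n)}\preccurlyeq Q^nB$ for all $n$, and (b) follows. ∎

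### A.3 Proof of Lemma 3

If $N=\operatorname{diag}(v_i)$, then $\langle X,NX\rangle$ does not depend on the signs $\xi_i$. Hence $\gamma^2\mathbb E_k[\langle X,NX\rangle XX^\top]$ is diagonal. If $\mathcal C$ is the cell of source $k$ that contains $i$, its $i$-th entry is
$$\gamma^2\cdot\frac{\lambda_{\mathcal C}}{R_k}\cdot\frac{R_k\sum_{l\in\mathcal C}\lambda_lv_l}{\lambda_{\mathcal C}}\cdot\frac{R_k\lambda_i}{\lambda_{\mathcal C}}=q_kb_i\sum_{l\in\mathcal C}\frac{\lambda_l}{\lambda_{\mathcal C}}v_l .$$
So every $N_\tau$ is diagonal and nonnegative, with $v_i(0)=b_i$.

When $\ell_k(i)$ is defined, it is the first element of $\mathcal C$, and $\lambda_{\ell_k(i)}/\lambda_{\mathcal C}\ge1-\delta$. Keeping only this term, we get, with $k=\kappa(\tau)$,
$$v_i(\tau+1)\ge(1-b_i)v_i(\tau)+(1-\delta)q_kb_i\,v_{\ell_k(i)}(\tau).\tag{9}$$
Part (a) follows, because $\ell_{\sigma_j}(j)=j$.

For part (b), we first check that the phases are long enough. Since $b_i\le1/2$ and $\varepsilon\le1/2$,
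$$b_i(\tau_{i+1}-\tau_i)\ge\varepsilon/\delta-b_i-\varepsilon\ge\varepsilon/\delta-1 .$$
As $h_i\ge(1-\bar q)b_i$, this gives $h_i(\tau_{i+1}-\tau_i)\ge1/\varepsilon-1>0$. The phases are thus nonempty. The inequalities $1-mx\le(1-x)^m\le(1+mx)^{-1}$ now give
$$(1-b_i)^{\tau_i}\ge1-\varepsilon,\qquad(1-h_i)^{\tau_{i+1}-\tau_i}\le\varepsilon .\tag{10}$$

Write $\Lambda'_i=\Lambda_{q'}(\sigma_0\cdots\sigma_i)$, and assume that (b) holds for all $i<j$. For such $i$, part (a) and (10) yield
$$V_i:=\sum_{\tau_i\le\tau<\tau_{i+1}}v_i(\tau)\ge\frac{1-\varepsilon}{h_i}\,v_i(\tau_i)\ge(1-\varepsilon)^2\Lambda'_i .$$

Now unroll (9) for coordinate $j$ up to time $\tau_j$. For each $k\ne\sigma_j$, keep only the contribution of phase $\ell_k(j)<j$, during which source $k$ is in use. Using (10), then $\delta\le\varepsilon$, and then (1) for the weights $q'$, we find
$$\begin{aligned}
v_j(\tau_j)&\ge(1-b_j)^{\tau_j}\,b_j\Big(1+\sum_{k\ne\sigma_j}(1-\delta)q_kV_{\ell_k(j)}\Big)\\
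&\ge(1-\varepsilon)\,b_j\Big(1+\sum_{k\ne\sigma_j}q'_k\Lambda'_{\ell_k(j)}\Big)\\
&=(1-\varepsilon)\,b_j(1-q'_{\sigma_j})\Lambda'_j .
\end{aligned}$$
Finally, $q'_{\sigma_j}\le(1-\delta)q_{\sigma_j}$ implies $b_j(1-q'_{\sigma_j})\ge h_j$. The same computation covers $j=0$, where the sums are empty. ∎

## B Proofs of the main results

### B.1 Proof of Theorem 1

By (3) and (4) with $N_0=B$,
$$\mathbb E\mathcal R(\theta_T)=\frac{\mathbb E\langle\eta_T,A\eta_T\rangle}{2\gamma}\le\frac{\|N_T\|\,\|\theta_*\|^2}{4\gamma(1-\bar q)}.\tag{11}$$
Combined with Lemma 1(b), this shows that
$$\Gamma_T\preccurlyeq LB\quad\Longrightarrow\quad\mathbb E\mathcal R(\theta_T)\le\frac{L\|\theta_*\|^2}{8(1-\bar q)^4\gamma(T+1)}.\tag{12}$$
By Lemma 2(a), we may take $L=\Lambda_q(\sigma)$. ∎

### B.2 Proof of Theorem 2

Use the hard sources for $\sigma$, with $b_0$ chosen so that $h_S=1/(T+1)$. This choice is allowed, since
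$$b_0=\delta^{-S}b_S\le\frac{\delta^{-S}}{(1-\bar q)T}\le\frac{\delta\,\underline q}{1-\bar q}=\varepsilon^2\underline q\le\underline q/2 .$$
The hypothesis forces $T\ge4$, so $\tau_S\le\varepsilon/h_S=\varepsilon(T+1)<T$.

Use source $\sigma_j$ at the reversed times in $[\tau_j,\tau_{j+1})$ for $j<S$, and source $\sigma_S$ in $[\tau_S,T)$. This schedule has pattern $\sigma$. With $\theta_*=e_S$, equation (4) and Lemma 3 give
$$\mathbb E\mathcal R(\theta_T)=\frac{v_S(T)}{4\gamma}\ge\frac{(1-h_S)^T(1-\varepsilon)h_S\Lambda_{q'}(\sigma)}{4\gamma}\ge\frac{(1-\varepsilon)\Lambda_{q'}(\sigma)}{4e\gamma(T+1)} .$$
By monotone convergence, $\Lambda_{q'}(\sigma)\to\Lambda_q(\sigma)$ as $\varepsilon\to0$. This also proves (2). ∎

### B.3 Proof of Theorem 3

**Upper bounds.** In case (i), use Theorem 1 and $\Lambda_q(\sigma)\le\sum_nQ^n$.

In the other two cases, use (12) and Lemma 2(b), splitting the sum at $n_*=\ln T/\ln(Q/\bar q)$. The terms with $n>n_*$ add up to at most $Q^{n_*}/(1-\bar q)$. The remaining terms add up to at most $n_*+1$ if $Q=1$, and to at most $Q^{n_*+1}/(Q-1)$ if $Q>1$.

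**Lower bounds.** If $J=1$, we are in case (i), and (2) applies with $\Lambda_q(\sigma)=1/(1-Q)$.

For $J\ge2$, let $\sigma^{[n]}$ be the word $12\cdots J$ repeated $n$ times. Every word of length at most $n$ belongs to $\mathcal L(\sigma^{[n]})$, since one letter can be taken from each repetition. Hence
$$\Lambda_{q'}(\sigma^{[n]})\ge\sum_{m=0}^n(Q')^m,\qquad Q'=(1-\varepsilon)^3Q.\tag{13}$$
Theorem 2 applies to this pattern whenever
$$1\le n\le n_T:=\Big\lfloor\frac{\ln(\underline qT)}{J\ln(1/\delta)}\Big\rfloor .$$

(i) Fix $n$ and $\varepsilon$, and let $T\to\infty$. Then let $n\to\infty$ and $\varepsilon\to0$.

(ii) Take $\varepsilon=1/\ln T$ and $n=n_T\sim\ln T/(2J\ln\ln T)$. The sum in (13) is at least $n(1-3n\varepsilon)$, and $n\varepsilon\to0$.

(iii) Fix $\varepsilon\in(0,1/2]$ such that $Q'>1$, and define $\nu>0$ by $Q'=\delta^{-\nu J}$. With $n=n_T$, the sum in (13) is at least $(Q')^n\ge(\underline qT)^\nu/Q'$. ∎

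### B.4 Proof of Proposition 1

Let $\Psi=\sum_k\Psi_k$. Whichever source is chosen, for every $N\succcurlyeq0$,
$$\mathbb E\big[\langle\eta_{t+1},N\eta_{t+1}\rangle\mid\text{past}\big]\le\langle\eta_t,(\mathcal K+\Psi)(N)\,\eta_t\rangle .$$
Hence (11) holds with $N_\tau=(\mathcal K+\Psi)^\tau(B)$.

The map $\Psi$ preserves the order and satisfies $\Psi(I)\preccurlyeq QB$. The proof of Lemma 1 therefore applies with $\Psi$ in place of each $\Psi_{\kappa(r)}$ and with $p=Q$.

Let $L=1/(1-Q)$. If $\Gamma_\tau\preccurlyeq LB$, then Lemma 1(a) gives
$$\Gamma_{\tau+1}=B+\Psi\Big(\sum_{r\le\tau}N_r\Big)\preccurlyeq(1+QL)B=LB .$$
By induction $\Gamma_T\preccurlyeq LB$. The result follows from (8) and (11). ∎

### B.5 Proof of Proposition 2

Take $\varepsilon$ and $\nu$ as in the proof of Theorem 3(iii). Use the hard sources for the infinite periodic word $12\cdots J12\cdots J\cdots$, with $b_0=\underline q/2$. Set
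$$\theta_*=\sum_{i\ge0}\delta^{\nu i/4}e_i,\qquad\beta=\nu/4 .$$
Then $\|H^{-\beta/2}\theta_*\|^2$ is proportional to $\sum_i\delta^{\nu i/4}$, which is finite.

For $n\in\{1,2,4,8,\dots\}$, put $S=nJ-1$ and $T_n=\lceil1/b_S\rceil$. Prescribe the last $\tau_S$ steps before time $T_n$ as in Lemma 3(b) with $j=S$. These steps lie in $[T_n/2,T_n)$. Since $T_{2n}\ge4/b_S\ge2T_n$, the prescriptions for different $n$ do not overlap. Use source $1$ at all other times.

Each prescription creates $O(n)$ switches, and $n=O(\ln T_n)$. Summing over powers of two gives $O(\ln t)$ switches before time $t$.

Since $b_S\le1/2$, we have $(1-b_S)^{T_n}\ge1/8$. Lemma 3 and (13) then give
$$\mathbb E\mathcal R(\theta_{T_n})\ge\frac{\delta^{\nu S/2}\,v_S(T_n)}{4\gamma}\ge\frac{(1-\varepsilon)(1-\bar q)}{32\gamma}\,\delta^{\nu S/2}\,b_S\,\delta^{-\nu nJ}.$$
As $T_n$ is of order $\delta^{-nJ}$, the right-hand side is of order $T_n^{-1+\nu/2}$. It exceeds $T_n^{-1+\beta}$ for all large $n$. ∎

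### B.6 Proof of Theorem 4

**Upper bound.** If $\gamma=1/(JR)$, then $\bar q\le Q=1/2$, and Theorem 3(i) gives $W_T\le4JR/T$.

Now let $\gamma=1/(R\ln T)$, so that $\bar q=1/(2\ln T)\le1/2$. Put $Z_\tau=1+\bar q\sum_{r<\tau}\|N_r\|$. By (3), $\Gamma_\tau\preccurlyeq Z_\tau B$, so Lemma 1(b) gives $\|N_\tau\|\le4Z_\tau/(\tau+1)$. Therefore
$$Z_T\le\prod_{\tau<T}\Big(1+\frac{4\bar q}{\tau+1}\Big)\le(eT)^{4\bar q}\le e^3 .$$
By (12), $W_T\le2e^3R\ln(T)/T$. Up to constants, this is the bound of [1].

**Lower bound.** We distinguish three ranges of step-sizes.

*Case $\gamma\ge2/R$.* Take $X=\sqrt R$ in dimension one, with $\theta_*=1$. Then $\mathcal R(\theta_T)=\frac R2(1-\gamma R)^{2T}\ge R/2$.

*Case $\gamma\le2/(R\sqrt T)$.* Take $X=\sqrt\lambda$ with $\lambda=R/(4\sqrt T)$, and $\theta_*=1$. Then $\gamma\lambda\le1/(2T)$, so
$$\mathcal R(\theta_T)=\frac\lambda2(1-\gamma\lambda)^{2T}\ge\frac\lambda8\ge\frac{R\ln T}{32\,T}.$$

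*Case $2/(R\sqrt T)<\gamma<2/R$.* Let $R'=\min(R,1/\gamma)\in[R/2,R]$. Sources with constant $R'$ also satisfy Assumption 1 with constant $R$, and their weight $q=\gamma R'/2$ lies in $[T^{-1/2},1/2]$.

Apply Theorem 2 to them with $\varepsilon=1/2$ and a pattern of $m=\min(J,\lfloor\log_{64}T\rfloor)\ge1$ distinct letters. Its hypothesis holds because $\delta\ge1/8$ and $qT\ge\sqrt T\ge8^m$. For this pattern $\Lambda_{q'}(\sigma)=(1-q/8)^{-m}\ge qm/8$, and hence
$$W_T\ge\frac{qm}{64e\,\gamma(T+1)}\ge\frac{Rm}{256e\,(T+1)} .$$

In each case $W_T\ge cR\min(J,\ln T)/T$ for a universal constant $c>0$. ∎
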